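\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{obs}[thm]{Observation}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Up}[1]{\mathsf{U}_{#1}}
\newcommand{\class}[1]{[\![#1]\!]}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Bas}{\mathsf{B}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\Fair}{\mathsf{Fair}}
\newcommand{\Pt}{\mathsf{Pt}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Sq}{\mathsf{Sq}}
\newcommand{\Suc}{\mathsf{Suc}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Num}{\mathsf{Num}}

\begin{document}

\title{Interpolation for Coalgebraic Logics of Uncertainty}
\author{Claude}
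\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which of the coalgebraic modal logics for upper probability, probability, plausibility and possibility measures have interpolation, and what must be added to those that do not. We use finite models, rational thresholds, and extensions that are closed under the connectives and preserved by coalgebra morphisms. No such extension of the logic of upper probabilities has Craig interpolation. If the states carry closed convex sets of probabilities instead, there is a least one, the decidable logic of upper expectations. Over these models, however, every extension with uniform interpolation and a computable syntax has a non-arithmetical set of validities. For probability and plausibility measures the least extension with Craig interpolation is given by linear inequalities, and for possibility measures nothing needs to be added.
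\end{abstract}

\maketitle

\section{Introduction}

A system whose next state is uncertain can be described by a coalgebra $X\to FX$, where the functor $F$ records how uncertainty is represented. Gallardo and Viglizzo \cite{GV24} studied four such functors: $\Delta^*$ for upper probabilities, $\Delta$ for probabilities, $\Delta_{Pl}$ for plausibility measures and $\Delta_{Ps}$ for possibility measures. They use the same kind of language for all four, with modal operators that compare the value of an event with a constant, and they obtain completeness results by a common construction. We ask whether these four logics have interpolation and, when they do not, what has to be added to obtain it.

A logic has \emph{Craig interpolation} if every valid implication passes through a formula in the variables shared by its two sides. It has \emph{uniform interpolation} if this formula can be chosen from the premise and the shared variables alone. Ghilardi \cite{Ghi95} and Visser \cite{Vis96} proved the stronger property for the modal logic $\mathbf K$, while $\mathbf{S4}$ has only the weaker one \cite{GZ95}. Marti, Seifan and Venema \cite{MSV15} treated coalgebraic fixpoint logics.

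The work closest to ours is that of Seifan, Schr\"oder and Pattinson \cite{SSP17}. For coalgebraic logics with finitely many modalities, they showed that interpolation for formulas without nested modalities implies uniform interpolation, and they related it to the preservation of weak pullbacks of finite surjections. More recently, Gebhart, Schr\"oder and Wild \cite{GSW26} proved uniform interpolation for a fuzzy modal logic by means of thresholds. Neither result covers the logics above. They have infinitely many modalities, and we will see that $\Delta^*$ does not preserve these weak pullbacks.

When interpolation fails, one can try to repair it by enlarging the logic \cite{ABM03}. Ten Cate \cite{tC05}, and later ten Cate and Comer \cite{tCC24}, found least repairs for several modal logics and fragments of first-order logic. We adopt their formulation of the problem, and their method of using an implication whose interpolant is unique.

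The repairs that appear here are versions of known logics. Linear inequalities between probabilities or beliefs were used by Fagin, Halpern and Megiddo \cite{FHM90}, and between upper probabilities by Halpern and Pucella \cite{HP02}. Walley \cite{Wal91} argued that one should work with upper expectations, or equivalently with closed convex sets of probabilities (\emph{credal sets}), because the upper probabilities of events do not determine them. Halpern and Pucella \cite{HP07} gave a logic of upper expectations and showed that it is more expressive than their logic of events.

We show that interpolation forces this change. No extension of the logic of $\Delta^*$ has Craig interpolation, and the same holds for every description of credal sets that retains the upper probabilities but loses some other information (Theorem \ref{norepair}). Over credal sets there is a least extension with Craig interpolation. It compares upper expectations with constants, and it is decidable (Theorem \ref{least}).

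Our main result is that uniform interpolation over credal sets is incompatible with any recursive axiomatization. If an extension has uniform interpolation and a computable syntax, then every arithmetical set reduces to its validity problem (Theorem \ref{arith}). It is known that bisimulation quantifiers can make a modal logic undecidable \cite{Fre05}, and that quantification over convex regions can code arithmetic \cite{Grz51,Dav06}. The difficulty here is that the uniform interpolants are assumed neither to be computable nor to have the semantics of quantifiers.

Throughout, models are finite, thresholds are rational and consequence is local. An extension must be closed under the connectives of the original logic and preserved by coalgebra morphisms (Definition \ref{extension}). We treat one uncertainty functor at a time, together with propositional variables, and do not consider arbitrary polynomial combinations of them.

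The second section fixes the definitions. The third deals with Craig interpolation for upper probabilities and credal sets, and the fourth with uniform interpolation. In the last section we turn to $\Delta$, $\Delta_{Pl}$ and $\Delta_{Ps}$, and collect the results.

\section{Preliminaries}

In this section we introduce the functors, their models and the class of logics in which we look for interpolants. Sets of states and of outcomes are finite, and all their subsets are measurable.

Let $\Delta X$ be the set of probability measures on $X$. A nonempty set $K\subseteq\Delta X$ has the \emph{upper probability} $K^*(U)=\sup_{\mu\in K}\mu(U)$, and $\Delta^*X$ is the set of all functions of this form. The set $\Delta_{Pl}X$ consists of the functions $U\mapsto\Pr(S\cap U\ne\emptyset)$, where $S$ is a random nonempty subset of $X$. Such a function determines the distribution of $S$ \cite[Chapter 2]{Sha76}. The set $\Delta_{Ps}X$ consists of the functions $U\mapsto\max_{x\in U}\eta(x)$, where $\eta:X\to[0,1]$ has maximum $1$ and $\max\emptyset=0$.

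A map $f$ sends a set function $t$ to $U\mapsto t(f^{-1}U)$. This makes $\Delta^*$ a functor, with subfunctors $\Delta$, $\Delta_{Pl}$ and $\Delta_{Ps}$.

\begin{defi}
A \emph{credal set} on $X$ is a nonempty closed convex subset of $\Delta X$. Credal sets form a functor $\Cr$, which acts on maps by direct image. The \emph{upper expectation} of $w:X\to\R$ under $K\in\Cr X$ is
\[E_K(w)=\max_{\mu\in K}\sum_{x\in X} w(x)\mu(x).\]
\end{defi}

The map $K\mapsto K^*$ is a natural surjection from $\Cr$ to $\Delta^*$. By the separation theorem and the continuity of $E_K$, the values $E_K(w)$ for $w\in\Q^X$ determine $K$.

\begin{defi}
A \emph{representation} is a functor $F$ from finite sets to sets, with $F1\neq\emptyset$, together with a natural transformation $t\mapsto t^*$ from $F$ to $\Delta^*$. For subfunctors of $\Delta^*$ we take the inclusion.

An \emph{$F$-model} consists of a finite set $X$, a map $\alpha:X\to FX$, and a subset $\class{a}\subseteq X$ for each member $a$ of a fixed countably infinite set of variables. For a set $\sigma$ of variables, a \emph{$\sigma$-morphism} from $(X',\alpha')$ to $(X,\alpha)$ is a map $h$ with $\alpha\circ h=Fh\circ\alpha'$ that preserves and reflects the variables in $\sigma$.
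\end{defi}

The symbol $\rhd$ will stand for either $\ge$ or $>$.

\begin{defi}
The \emph{basic logic} $\Bas_F$ has the formulas
\[\varphi::= a\mid\bot\mid\varphi\to\varphi\mid\Up{\rhd p}\varphi\qquad(p\in\Q),\]
where $\Up{\rhd p}\varphi$ holds at $x$ iff $\alpha(x)^*(\class{\varphi})\rhd p$. We abbreviate $\neg\Up{>p}\varphi$ by $\Up{\le p}\varphi$. We write $\varphi\models\psi$ if $\class{\varphi}\subseteq\class{\psi}$ in every $F$-model.
\end{defi}

\begin{obs}
Let $F$ be one of the four functors of \cite{GV24}. Up to notation, the formulas of $\Bas_F$ with variables in a finite set $\sigma$ are the formulas of sort $Id$, with rational indices, that are associated there to the functor $F\times 2^\sigma$. The lower bound $\mathsf L_{\ge p}\varphi$ becomes $\Up{\le 1-p}\neg\varphi$.

For these formulas, the restriction to finite models does not change $\models$. Given a formula and any coalgebra, identify the states that agree on its subformulas. Choose a representative in each of the finitely many classes, and push its transition forward along the quotient map, which is measurable. By induction, the subformulas keep their truth values.
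\end{obs}

\begin{defi}\label{extension}
An \emph{extension} of $\Bas_F$ is a set $L$ of formulas, each having a finite set $\var(\varphi)$ of variables and an interpretation $\class{\varphi}$ in every $F$-model, such that:
\begin{itemize}
\item[(E1)] the truth of $\varphi$ is preserved and reflected by $\var(\varphi)$-morphisms;
\item[(E2)] $L$ contains $\bot$ and the variables, and is closed under $\to$ and the operators $\Up{\rhd p}$, with the usual interpretations and sets of variables.
\end{itemize}
We say that $L'$ \emph{contains} $L$ if each $\varphi\in L$ is equivalent to some $\varphi'\in L'$ with $\var(\varphi')\subseteq\var(\varphi)$. The word \emph{least} refers to this order.
\end{defi}

\begin{defi}
An extension $L$ has \emph{Craig interpolation} if, whenever $\varphi\models\psi$, there is $\theta\in L$ with $\varphi\models\theta\models\psi$ and $\var(\theta)\subseteq\var(\varphi)\cap\var(\psi)$.

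It has \emph{uniform interpolation} if for every $\varphi$ and every finite set $\tau$ of variables there is a formula of $L$, denoted by $\exists\tau.\varphi$, such that:
\begin{itemize}
\item $\var(\exists\tau.\varphi)\subseteq\var(\varphi)\setminus\tau$ and $\varphi\models\exists\tau.\varphi$;
\item if $\psi\in L$, $\varphi\models\psi$ and $\var(\psi)\cap\tau=\emptyset$, then $\exists\tau.\varphi\models\psi$.
\end{itemize}
\end{defi}

Uniform interpolation implies Craig interpolation, by taking $\tau=\var(\varphi)\setminus\var(\psi)$.

\begin{exa}
The \emph{logic of upper expectations} $\Ex$ extends $\Bas_\Cr$ by operators that, applied to $\varphi_1,\dots,\varphi_n$, express
\[E_{\alpha(x)}\big(c_1 1_{\class{\varphi_1}}+\dots+c_n1_{\class{\varphi_n}}\big)\rhd p.\]
The \emph{logic of linear inequalities} $\Lin_F$ extends $\Bas_F$ by operators that express
\[c_1\,\alpha(x)^*(\class{\varphi_1})+\dots+c_n\,\alpha(x)^*(\class{\varphi_n})\rhd p.\]
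In both cases $c_1,\dots,c_n,p$ are rational and the operators may be nested.
\end{exa}

A \emph{partition} is a finite family of formulas exactly one of which holds at each state of each model. The \emph{atoms} of $\varphi_1,\dots,\varphi_n$ are the $2^n$ conjunctions containing either $\varphi_i$ or $\neg\varphi_i$ for each $i$, and they form a partition. We write $\mu(\varphi)$ for $\mu(\class{\varphi})$.

\section{Craig interpolation for upper probabilities}

\subsection{Fair coins and implicit definitions}

We first show that Craig interpolation makes upper expectations definable. We use a form of the usual argument for Beth's theorem, in which states may be split before the auxiliary variables are interpreted.

\begin{defi}
Let $\pi$ be a property of states that is preserved and reflected by $\sigma$-morphisms. A pair of formulas $(\gamma,\chi)$ \emph{captures} $\pi$ if:
\begin{itemize}
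\item[(a)] at every state that satisfies $\gamma$, the formula $\chi$ holds iff $\pi$ does;
\item[(b)] every state of every model is the image under a $\sigma$-morphism of a state that satisfies $\gamma$.
\end{itemize}
\end{defi}

\begin{lem}\label{beth}
Let $L$ have Craig interpolation. If $\pi$ is captured by two pairs $(\gamma,\chi)$ and $(\gamma',\chi')$ in $L$ that share no variable outside $\sigma$, then $\pi$ is defined by a formula of $L$ with variables in $\sigma$.
\end{lem}

\begin{proof}
By (a), $\gamma\land\chi\models\gamma'\to\chi'$. Let $\theta$ be an interpolant. A state with the property $\pi$ is the image of a state satisfying $\gamma$, and hence $\chi$ and $\theta$. By (E1) it satisfies $\theta$. A state without the property is the image of a state satisfying $\gamma'\land\neg\chi'$, so it satisfies $\neg\theta$.
\end{proof}

An expectation can be turned into the probability of an event by an independent lottery, an idea that goes back to Smith \cite{Smi61} and to Anscombe and Aumann \cite{AA63}. What we need is that a formula of the basic logic can enforce the independence.

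\begin{defi}\label{fair}
Let $(\varphi_z)_{z\in Z}$ be a partition. Take $k\ge1$ new variables, put $N=2^k$, and list their atoms as $(q_j)_{j\in\Z_N}$, where $\Z_N=\{0,\dots,N-1\}$ with addition modulo $N$. For $s:Z\to\Z_N$ let
\[G_s=\bigvee_{z\in Z}(\varphi_z\land q_{s(z)}),\qquad\text{and put}\qquad \Fair=\bigwedge_{s:Z\to\Z_N}\Up{\le 1/N}\,G_s .\]
\end{defi}

\begin{lem}\label{coin}
If a probability measure $\mu$ on a model satisfies $\mu(G_s)\le 1/N$ for all $s$, then $\mu(\varphi_z\land q_j)=\mu(\varphi_z)/N$ for all $z$ and $j$.
\end{lem}

\begin{proof}
For each $s$, the $N$ formulas $G_{s+j}$ form a partition, so $\mu(G_s)=1/N$. Comparing two functions $s$ that differ only at $z$, we see that $\mu(\varphi_z\land q_j)$ does not depend on $j$.
\end{proof}

\begin{thm}\label{forced}
Every extension of $\Bas_\Cr$ with Craig interpolation contains $\Ex$.
\end{thm}

\begin{proof}
Let $L$ be such an extension. We argue by induction on the formulas of $\Ex$ and pass to the atoms of the arguments of an operator. It is then enough to consider a partition $(\varphi_z)_{z\in Z}$ in $L$ with variables in a finite set $\sigma$, and to define with variables in $\sigma$ the property
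\[\pi:\qquad \max_{\mu\in\alpha(x)}\sum_{z} w(z)\mu(\varphi_z)\rhd p,\]
where $w\in\Q^Z$ and $p\in\Q$. This property is preserved and reflected by $\sigma$-morphisms. Applying an increasing affine map to $w$ and $p$, we may assume that $w$ takes integer values between $0$ and some $N=2^k$, with $k\geq 1$. Put
\begin{equation}\label{chi}
\chi=\Up{\rhd p/N}\bigvee_{z\in Z}\ \bigvee_{0\le j<w(z)}(\varphi_z\land q_j).
\end{equation}
We check that $(\Fair,\chi)$ captures $\pi$.

If $x$ satisfies $\Fair$, Lemma \ref{coin} applies to every $\mu\in\alpha(x)$. So $\mu$ gives probability $\frac1N\sum_z w(z)\mu(\varphi_z)$ to the disjunction in \eqref{chi}, and (a) follows.

For (b), let $(X,\alpha)$ be a model and let $\lambda$ be the uniform measure on $\Z_N$. On $X\times\Z_N$ define
\[\alpha'(x,j)=\{\mu\otimes\lambda\mid\mu\in\alpha(x)\}.\]
Interpret the new variables so that $(x,j)$ satisfies $q_j$, and the remaining ones as at $x$. The projection to $X$ is a $\sigma$-morphism, so $\varphi_z$ holds at $(x,j)$ iff it holds at $x$. Hence $(\mu\otimes\lambda)(G_s)=1/N$, and $\Fair$ holds everywhere.

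Two disjoint choices of the new variables give the pairs required by Lemma \ref{beth}.
\end{proof}

\begin{thm}\label{norepair}
Let $F$ be a representation and $e:\Cr\to F$ a natural surjection with $(eK)^*=K^*$. If some extension of $\Bas_F$ has Craig interpolation, then $e$ is an isomorphism. In particular, no extension of $\Bas_{\Delta^*}$ has Craig interpolation.
\end{thm}

\begin{proof}
Let $L$ be such an extension, and interpret its formulas in a $\Cr$-model $(X,\alpha)$ as in the $F$-model $(X,e\circ\alpha)$. This makes $L$ an extension of $\Bas_\Cr$. Every $F$-model arises in this way, so the consequence relation is unchanged. By Theorem \ref{forced}, $L$ contains $\Ex$.

Let $K\ne K'$ be credal sets on $Z$. Consider the two models on $Z$ with constant transitions $K$ and $K'$, and with the same valuation, chosen so that it separates the states. Since $E_K(w)\ne E_{K'}(w)$ for some $w\in\Q^Z$, a formula of $\Ex$ has different interpretations in these models. Then so does a formula of $L$, and therefore $eK\ne eK'$. The last assertion follows from the next example.
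\end{proof}

\begin{exa}\label{triangles}
On $Z=\{0,1,2\}$, let $K$ be the convex hull of the cyclic shifts of $(0,\frac13,\frac23)$, and let $K'$ be that of the cyclic shifts of $(0,\frac23,\frac13)$; compare \cite[Example 2.11]{HP07}. Both have upper probability $\frac23$ on singletons and $1$ on pairs. For $w=(0,1,2)$, however, $E_K(w)=\frac53$ and $E_{K'}(w)=\frac43$.

Let $\varphi_0,\varphi_1,\varphi_2$ be a propositional partition naming the three points. Write $\Fair(b)$ for the formula of Definition \ref{fair} with the single new variable $b$. Then
\[\Fair(b)\land\Up{\ge 5/6}\big(\varphi_2\lor(\varphi_1\land b)\big)\ \models\ \Fair(c)\to\Up{\ge5/6}\big(\varphi_2\lor(\varphi_1\land c)\big).\]
This holds in infinite $\Delta^*$-coalgebras too, because Lemma \ref{coin} uses only finite additivity.

On $Z\times\Z_2$, read $b$ and $c$ from the second coordinate. The constant transition $(K\otimes\lambda)^*$ satisfies the premise, and $(K'\otimes\lambda)^*$ falsifies the conclusion. Both models project onto the same $\Delta^*$-model on $Z$. So no formula in the shared variables that satisfies (E1) can be an interpolant.
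\end{exa}

\subsection{One-step languages and upper expectations}

To prove that $\Ex$ has Craig interpolation we reduce the question to a single transition. The reduction follows the method of \cite{SSP17}. We give the proof because with infinitely many modalities the two forms of interpolation need different hypotheses.

\begin{defi}
A \emph{one-step language} $\Lambda$ for $F$ assigns to each finite set $Z$ a Boolean algebra $\Lambda(Z)$ of subsets of $FZ$, in such a way that $(Ff)^{-1}A\in\Lambda(X)$ for all $f:X\to Z$ and $A\in\Lambda(Z)$.

The logic $L(\Lambda)$ is built from the variables by Boolean connectives and by an $n$-ary operator for each $A\in\Lambda(2^n)$. The formula $A(\varphi_1,\dots,\varphi_n)$ holds at $x$ iff $Fh(\alpha(x))\in A$, where $h$ sends each state to the truth values of $\varphi_1,\dots,\varphi_n$.
\end{defi}

The formulas of $L(\Lambda)$ satisfy (E1), by induction. Each of $\Bas_F$, $\Lin_F$ and $\Ex$ is equivalent to a logic $L(\Lambda)$, where $\Lambda(Z)$ is generated respectively by the conditions
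\[t^*(U)\rhd p,\qquad \sum_{U\subseteq Z} c_U\,t^*(U)\rhd p,\qquad E_K(w)\rhd p,\]
with rational parameters.

For a partition $\Phi$ and $A\in\Lambda(\Phi)$, let $A[\Phi]$ say that $Fh(\alpha(x))\in A$, where $h$ sends each state to the member of $\Phi$ it satisfies. This is expressed in $L(\Lambda)$ by pulling $A$ back along a retraction $2^\Phi\to\Phi$.

Every formula $\varphi$ is equivalent to a finite disjunction of formulas $v\land A[\Phi]$ with no new variables. Here $v$ is a consistent conjunction of literals, and $\Phi$ consists of the satisfiable atoms of the arguments of the outermost operators of $\varphi$. The members of $\Phi$ have smaller modal depth than $\varphi$, unless $\varphi$ is propositional, in which case $\Phi=\{\top\}$.

\begin{defi}
Given $f:X\to Z$ and $g:Y\to Z$, we say that $t\in FX$ and $t'\in FY$ \emph{glue} if they are the two projections of an element of $F(X\times_ZY)$. We consider three conditions, each required for all surjections $f$ and $g$:
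\begin{itemize}
\item[(I)] If no element of $A\in\Lambda(X)$ glues with an element of $B\in\Lambda(Y)$, then some $D\in\Lambda(Z)$ contains $Ff[A]$ and is disjoint from $Fg[B]$.
\item[(G)] If $Ff(t)=Fg(t')$, then $t$ and $t'$ glue.
\item[(P)] If $A\in\Lambda(X)$, then $Ff[A]\in\Lambda(Z)$.
\end{itemize}
\end{defi}

\begin{obs}\label{gluing}
It is well known that $\Delta$ satisfies (G). If $\mu$ and $\nu$ have the same image $\rho$, give $(x,y)$ the mass $\mu(x)\nu(y)/\rho(f(x))$, or $0$ when the denominator vanishes. It follows that $\Cr$ satisfies (G): take all the measures whose projections lie in the two given credal sets.

The functor $\Delta^*$ does not satisfy (G). A gluing of $(K\otimes\lambda)^*$ and $(K'\otimes\lambda)^*$ over $Z$ would refute the implication of Example \ref{triangles}.
\end{obs}

\begin{lem}\label{transfer}
If \textup{(I)} holds, then $L(\Lambda)$ has Craig interpolation. If \textup{(G)} and \textup{(P)} hold, then $L(\Lambda)$ has uniform interpolation.
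\end{lem}

\begin{proof}
Let $\Phi,\Psi,\Theta$ be partitions into satisfiable formulas such that, for all $\varphi'\in\Phi$, $\psi'\in\Psi$ and $\theta\in\Theta$,
\begin{equation}\label{mediate}
\text{if $\varphi'\land\theta$ and $\psi'\land\theta$ are satisfiable, then so is $\varphi'\land\psi'$.}
\end{equation}
Let $X\subseteq\Phi\times\Theta$ and $Y\subseteq\Psi\times\Theta$ be the sets of jointly satisfiable pairs. Their projections $f$ and $g$ to $\Theta$ are surjective. For $A\in\Lambda(\Phi)$ and $B\in\Lambda(\Psi)$, let $A'\in\Lambda(X)$ and $B'\in\Lambda(Y)$ be their inverse images. We claim:
\begin{enumerate}
\item If $D\in\Lambda(\Theta)$ contains $Ff[A']$, then $A[\Phi]\models D[\Theta]$. If $D$ is disjoint from $Fg[B']$, then $D[\Theta]\models\neg B[\Psi]$.
\item If an element of $A'$ glues with an element of $B'$, then $v\land A[\Phi]\land B[\Psi]$ is satisfiable for every consistent propositional formula $v$.
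\end{enumerate}
Claim (1) holds because the maps from a model to $\Phi$ and $\Theta$ factor through a single map to $X$, and similarly for $Y$.

For (2), use \eqref{mediate} to choose, for each $(\varphi',\theta,\psi')\in X\times_\Theta Y$, a state of some model satisfying $\varphi'\land\psi'$. Form the disjoint union of these models and add a new state satisfying $v$. As its transition, take the image of the gluing under the choice of states. The old states keep their truth values by (E1), so the new state satisfies $A[\Phi]\land B[\Psi]$.

Now assume (I). Say that $\theta$ \emph{separates} $\varphi$ from $\psi$ if $\varphi\models\theta\models\neg\psi$. We show, by induction on the larger modal depth, that jointly unsatisfiable formulas $\varphi$ and $\psi$ have a separator in their common variables. Depth $0$ is propositional interpolation.

If $\theta_{ij}$ separates the $i$-th disjunct of $\varphi$ from the $j$-th disjunct of $\psi$, then $\bigvee_i\bigwedge_j\theta_{ij}$ separates $\varphi$ from $\psi$. So we may take $\varphi=v\land A[\Phi]$ and $\psi=v'\land B[\Psi]$. If $v\land v'$ is inconsistent, a literal separates them. Otherwise, choose by induction a separator for each jointly unsatisfiable pair in $\Phi\times\Psi$, and let $\Theta$ be the set of satisfiable atoms of these separators. Then \eqref{mediate} holds. By (2) we can apply (I) to $A'$ and $B'$, and by (1) the resulting $D[\Theta]$ is a separator.

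Finally assume (G) and (P), and fix $\tau$. A disjunction of uniform interpolants is a uniform interpolant of the disjunction, so let $\varphi=v\land A[\Phi]$. By induction on depth, $\exists\tau.\varphi'$ exists for each $\varphi'\in\Phi$; when $\Phi=\{\top\}$ we take $\top$. Let $\Theta$ be the set of satisfiable atoms of these formulas, let $D=Ff[A']$, and obtain $v^-$ from $v$ by deleting the literals in $\tau$. By (P) and (1), $v^-\land D[\Theta]$ is a formula and a consequence of $\varphi$.

It remains to show that this formula is inconsistent with every $\psi$ that avoids $\tau$ and is inconsistent with $\varphi$. We may take $\psi=v'\land B[\Psi]$. If $v\land v'$ is inconsistent, so is $v^-\land v'$. Otherwise, note that \eqref{mediate} holds, because $\exists\tau.\varphi'$ separates $\varphi'$ from every member of $\Psi$ inconsistent with it. By (2) and (G), $D$ is disjoint from $Fg[B']$, and (1) gives $D[\Theta]\models\neg B[\Psi]$.
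\end{proof}

\begin{thm}\label{least}
The logic $\Ex$ is the least extension of $\Bas_\Cr$ with Craig interpolation, and its validity problem is decidable.
\end{thm}

\begin{proof}
For the first assertion it is enough, by Theorem \ref{forced} and Lemma \ref{transfer}, to verify (I). A \emph{cell} is a subset of a simplex $\Delta X$ given by finitely many strict or weak linear inequalities with rational coefficients. Cells are convex. By Fourier--Motzkin elimination, the image $fP$ of a cell $P$ under $\Delta f$ is a cell.

The condition $E_K(w)\rhd p$ says that $K$ meets a half-space, and its negation says that $K$ lies in the complementary half-space. So $\{K\mid K\subseteq P\}$ belongs to the one-step language for every cell $P$. Moreover, each member of the language is a finite union of members of the form
\begin{equation}\label{basic}
\{K\mid K\subseteq P\text{ and $K$ meets each of }Q_1,\dots,Q_m\},
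\end{equation}
where $P$ and the $Q_i\subseteq P$ are cells and $m\ge1$.

Taking unions of intersections as before, we may assume that $A$ is given by $P,Q_1,\dots,Q_m$ and $B$ by $P',Q'_1,\dots,Q'_n$. There are three cases.
\begin{itemize}
\item If $fQ_i\cap gP'=\emptyset$ for some $i$, take $D=\{K\mid K\not\subseteq gP'\}$.
\item If $gQ'_j\cap fP=\emptyset$ for some $j$, take $D=\{K\mid K\subseteq fP\}$.
\item Otherwise, (G) for $\Delta$ gives measures $\xi_i$ on $X\times_ZY$ with projections in $Q_i$ and $P'$, and measures $\xi'_j$ with projections in $P$ and $Q'_j$. The convex hull of all of them is a credal set whose projections belong to $A$ and $B$. This contradicts the hypothesis of (I).
\end{itemize}

We decide satisfiability by recursion on modal depth. The recursion finds the satisfiable atoms, and so computes the disjuncts $v\land A[\Phi]$. By the construction in the proof of Lemma \ref{transfer}, such a disjunct is satisfiable iff $A\ne\emptyset$. A set \eqref{basic} is nonempty iff all the $Q_i$ are, and this is decidable.
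\end{proof}

\section{Uniform interpolation and arithmetic}

In this section $L$ is an extension of $\Bas_\Cr$ with uniform interpolation. By Theorem \ref{forced} it contains $\Ex$. We would like to use $\exists\tau$ as a quantifier over convex sets. But $\exists\tau.\varphi$ is only the strongest consequence of $\varphi$ that $L$ can express, and it might hold at states for which there is no witness. We will show that this cannot happen at rational polytopes, and arrange the coding so that nothing more is needed.

\begin{defi}
For a finite set $\sigma$ of variables, a \emph{body} over $\sigma$ is a nonempty compact convex subset of $[0,1]^\sigma$. The \emph{$\sigma$-profile} of a state $x$ is the body
\[K_\sigma(x)=\{(\mu(a))_{a\in\sigma}\mid\mu\in\alpha(x)\}.\]
If $K$ is a body over $\sigma$ and $\var(\varphi)\subseteq\sigma$, we say that $K$ \emph{forces} $\varphi$ when $\varphi$ holds at every state, of every model, whose $\sigma$-profile is $K$.
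\end{defi}

We use the name of a variable also for the corresponding coordinate. For a closed rational polyhedron $R$, the condition $K_\sigma(x)\subseteq R$ is expressible in $\Ex$, and hence in $L$, with variables in $\sigma$.

\begin{lem}\label{intro}
Let $\sigma$ and $\tau$ be disjoint. If a body $K'$ over $\sigma\cup\tau$ forces $\varphi$, then its projection to $[0,1]^\sigma$ forces $\exists\tau.\varphi$.
\end{lem}

\begin{proof}
Let $x$ be a state of $(X,\alpha)$ whose $\sigma$-profile is this projection. On $X'=X\times2^\tau$, read the variables in $\tau$ from the second coordinate and the others from the first. Let $h:X'\to X$ be the projection. For $h(y)\neq x$ put $\alpha'(y)=(\Delta h)^{-1}\alpha(h(y))$, and for $h(y)=x$ put
\[\alpha'(y)=\{\xi\in(\Delta h)^{-1}\alpha(x)\mid(\xi(a))_{a\in\sigma\cup\tau}\in K'\}.\]
These sets are closed and convex.

Fix $y$ with $h(y)=x$. Suppose that $\mu\in\alpha(x)$, that $u=(\mu(a))_{a\in\sigma}$ and that $(u,u')\in K'$. The product of $\mu$ with independent coins of biases $u'$ belongs to $\alpha'(y)$, has image $\mu$ and gives the point $(u,u')$. Every $\mu\in\alpha(x)$ and every point of $K'$ occur in this way. Therefore $h$ is a $\sigma$-morphism and $y$ has profile $K'$. So $y$ satisfies $\varphi$, and hence $\exists\tau.\varphi$. By (E1), $x$ satisfies $\exists\tau.\varphi$.
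\end{proof}

\begin{lem}\label{meets}
For every rational affine subspace $Q\subseteq\R^\sigma$, the condition that $K_\sigma(x)$ meets $Q$ is defined by a formula of $L$ with variables in $\sigma$.
\end{lem}

\begin{proof}
Write $Q$ as the set of common zeros of rational affine functions $\ell_1,\dots,\ell_m$, scaled so that $|\ell_i|\le1$ on $[0,1]^\sigma$. Let $b$ be a new variable. Let $\varphi$ be the conjunction of $\Up{\ge1}b$ with the statement that the profile over $\sigma\cup\{b\}$ lies in the polyhedron
\[\{(u,b)\mid b+|\ell_i(u)|\le 1\text{ for all }i\}.\]
At a state satisfying $\varphi$, the $\sigma$-profile meets $Q$. We show that $\exists b.\varphi$ is the required formula.

If $u\in K_\sigma(x)\cap Q$, the convex hull of $K_\sigma(x)\times\{0\}$ and $(u,1)$ forces $\varphi$. By Lemma \ref{intro}, $x$ satisfies $\exists b.\varphi$.

If $K_\sigma(x)$ misses $Q$, strict separation of compact convex sets gives a closed rational half-space $H$ that contains $K_\sigma(x)$ and misses $Q\cap[0,1]^\sigma$. The statement that the $\sigma$-profile is not contained in $H$ is a consequence of $\varphi$ that avoids $b$. It fails at $x$, and so $\exists b.\varphi$ fails there too.
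\end{proof}

\begin{lem}\label{elim}
Let $\sigma$ and $\tau$ be disjoint, let $\var(\varphi)\subseteq\sigma\cup\tau$, and let the body $K$ over $\sigma$ be a polytope with rational vertices. If $\varphi$ fails at every state with $\sigma$-profile $K$, then $K$ forces $\neg\exists\tau.\varphi$.
\end{lem}

\begin{proof}
A profile equals $K$ iff it is contained in $K$ and contains each vertex. By Lemma \ref{meets} this is expressed by a formula $\psi$ with variables in $\sigma$. Since $\varphi\models\neg\psi$, we get $\exists\tau.\varphi\models\neg\psi$.
\end{proof}

Numbers will be represented by profiles with a single point. In general we obtain relations between them only in the following weak sense.

\begin{defi}
A formula $\varphi$ with variables in $\sigma$ \emph{tests} a set $W\subseteq[0,1]^\sigma$ if:
\begin{itemize}
\item every state satisfying $\varphi$ has $\sigma$-profile $\{u\}$ for some $u\in W$;
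\item $\{u\}$ forces $\varphi$ for every rational point $u\in W$.
\end{itemize}
\end{defi}

Let $\ell:[0,1]^\sigma\to[0,1]^2$ be a rational affine map, and let $b,c\notin\sigma$. By Lemma \ref{meets} there is a formula $\In(\ell)$ saying that the profile over $\sigma\cup\{b,c\}$ meets the graph of $\ell$. If $K_\sigma(x)=\{u\}$, then $\In(\ell)$ holds at $x$ iff $\ell(u)\in K_{bc}(x)$.

\begin{lem}\label{segment}
Let $\ell_1,\ell_2,\ell_3:[0,1]^\sigma\to[0,1]^2$ be rational affine maps. Some formula of $L$ tests the set of points $u$ such that $\ell_3(u)$ lies on the segment $[\ell_1(u),\ell_2(u)]$.
\end{lem}

\begin{proof}
We first test the whole interval $[0,1]$ in one variable $a$. Let $\varphi$ say that the profile over $\{a,b,c\}$ meets the first two of the lines
\[\{b=a,\ c=1\},\qquad\{b=1-a,\ c=0\},\qquad\{b=c=\tfrac12\}\]
and misses the third. Put $\Pt(a)=\neg\exists bc.\varphi$.

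If $t<t'$, the segment from $(t,t,1)$ to $(t',1-t',0)$ forces $\varphi$. By Lemma \ref{intro}, $[t,t']$ forces $\neg\Pt(a)$. On the other hand, suppose that the $a$-profile of a state is $\{t\}$. If its profile over $\{a,b,c\}$ meets the first two lines, it contains $(t,t,1)$ and $(t,1-t,0)$, whose midpoint is on the third line. So $\varphi$ fails at that state. By Lemma \ref{elim}, $\{t\}$ forces $\Pt(a)$ when $t$ is rational.

Now let $\psi=\In(\ell_1)\land\In(\ell_2)\land\neg\In(\ell_3)$, and consider the formula
\[\bigwedge_{a\in\sigma}\Pt(a)\ \land\ \neg\exists bc.\psi .\]
A state that satisfies it has a $\sigma$-profile of the form $\{u\}$. If $\ell_3(u)$ were outside the segment $I=[\ell_1(u),\ell_2(u)]$, the body $\{u\}\times I$ would force $\psi$, contradicting Lemma \ref{intro}. Conversely, let $u$ be rational with $\ell_3(u)\in I$. By convexity, $\psi$ fails at every state with $\sigma$-profile $\{u\}$, and Lemma \ref{elim} applies.
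\end{proof}

In particular the following relations have tests, also when some of the variables coincide. In the second line we read $0/0$ as $0$.
\begin{align}
a_3&=a_1a_2&&\text{iff}\quad(a_1,a_3)\in[(0,0),(1,a_2)],\label{mul}\\
a_3&=\frac{a_1a_2}{a_1+a_2}&&\text{iff}\quad(a_3,a_3)\in[(a_1,0),(0,a_2)].\label{add}
\end{align}
Taking $a_2=a_1$ in \eqref{mul} gives a test $\Sq(a,a')$ for $a'=a^2$. Replacing $a_2$ by the constant $1$ in \eqref{add} gives a test $\Suc(a,a')$ for $a'=a^+$, where $t^+=t/(1+t)$. Note that $(1/k)^+=1/(k+1)$.

The next formula has an exact meaning at all states, whether their profiles are rational or not.

\begin{lem}\label{numbers}
There is a formula $\Num(a,a')$ of $L$, with variables in $\{a,a'\}$, that holds at a state iff its profile over $\{a,a'\}$ is $\{(1/k,1/k^2)\}$ for some integer $k\ge1$.
\end{lem}

\begin{proof}
For a body $K$ over $\{b,c\}$, let $T(K)=\{t\in[0,1]\mid(t,t^2)\in K\}$. With four new variables, put
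\[\psi=\Sq(a_1,a_2)\land\Suc(a_1,a_3)\land\Sq(a_3,a_4)\land\In(a_1,a_2)\land\neg\In(a_3,a_4)\]
and $\Ind=\neg\exists a_1a_2a_3a_4.\psi$. The formula $\Ind$ has its variables in $\{b,c\}$, and two properties.

(i) \emph{If $x$ satisfies $\Ind$ and $t\in T(K_{bc}(x))$ is rational, then $t^+\in T(K_{bc}(x))$.} Otherwise the body $\{(t,t^2,t^+,(t^+)^2)\}\times K_{bc}(x)$ would force $\psi$, contradicting Lemma \ref{intro}.

(ii) \emph{If $K$ is a rational polygon and $T(K)$ is closed under $t\mapsto t^+$, then $K$ forces $\Ind$.} Indeed, a state $x$ satisfying $\psi$ provides a real $t\in T(K_{bc}(x))$ with $t^+\notin T(K_{bc}(x))$. So its profile over $\{b,c\}$ is not $K$, and Lemma \ref{elim} applies.

Now put $\psi'=\Ind\land\In(1,1)\land\neg\In(a,a')$ and
\[\Num(a,a')=\Sq(a,a')\land\Up{>0}a\land\neg\exists bc.\psi'.\]

Consider a state $x$ whose profile over $\{a,a'\}$ is $\{(1/k,1/k^2)\}$. It satisfies the first two conjuncts. If it satisfies $\Ind\land\In(1,1)$, then (i) shows that $1,\frac12,\dots,\frac1k$ belong to $T(K_{bc}(x))$, so $\In(a,a')$ holds. Thus $\psi'$ fails at all such states, and Lemma \ref{elim} gives the third conjunct.

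Conversely, a state satisfying $\Num(a,a')$ has profile $\{(t,t^2)\}$ with $0<t\le1$. Choose $m$ with $1/m<t$, and consider the rational polygon
\[K_m=\Big\{(b,c)\in[0,1]^2\ \Big|\ c\ge\Big(\frac1j+\frac1{j+1}\Big)b-\frac1{j(j+1)}\ \text{ for }1\le j<m\Big\}.\]
At the point $(b,b^2)$, the $j$-th inequality reads $(b-\frac1j)(b-\frac1{j+1})\ge0$. Hence
\[T(K_m)=[0,\tfrac1m]\cup\{\tfrac1{m-1},\dots,\tfrac12,1\}.\]
This set is closed under $t\mapsto t^+$, so $K_m$ forces $\Ind$ by (ii). If $t$ were not the reciprocal of an integer, then $\{(t,t^2)\}\times K_m$ would force $\psi'$, contradicting Lemma \ref{intro}.
\end{proof}

We say that $L$ has a \emph{computable syntax} if its formulas are coded by natural numbers so that the operations in (E2) are computable, uniformly in $p$. Nothing is required of the map $\varphi\mapsto\exists\tau.\varphi$.

\begin{thm}\label{arith}
Let $L$ be an extension of $\Bas_\Cr$ with uniform interpolation. For every arithmetical set $A$ of positive integers there is a formula $\varphi_A\in L$ such that, for all $k\ge1$,
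\[k\in A\quad\text{iff}\quad\Up{\le1/k}\,a\land\Up{\le1-1/k}\neg a\ \models\ \varphi_A.\]
If $L$ has a computable syntax, then its set of valid formulas is not arithmetical, and in particular not recursively enumerable.
\end{thm}

\begin{proof}
Every first-order formula about the positive integers is equivalent to one built by Boolean connectives and $\exists$ from atomic formulas $y_1y_2=y_3$ and $y_1+y_2=y_3$. Choose distinct propositional variables $a_y$ and $a'_y$ for each individual variable $y$.

We translate each such formula $\beta$ into a formula $\beta^\circ\in L$. The two kinds of atomic formulas go to tests for \eqref{mul} and \eqref{add} in the variables $a_{y_1},a_{y_2},a_{y_3}$. The translation commutes with the Boolean connectives, and
\[(\exists y\,\beta)^\circ=\exists a_ya'_y.\big(\Num(a_y,a'_y)\land\beta^\circ\big).\]
The variables of $\beta^\circ$ lie in $\sigma_\beta=\{a_y\mid y\text{ is free in }\beta\}$.

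We claim that at a state whose $\sigma_\beta$-profile is the point $(1/k_y)_y$, the formula $\beta^\circ$ holds iff $\beta$ is true of the integers $k_y$. For atomic formulas this follows from the definition of a test, since
\[\frac1k\cdot\frac1l=\frac1{kl}\qquad\text{and}\qquad\frac{(1/k)(1/l)}{1/k+1/l}=\frac1{k+l}.\]
The Boolean steps are immediate.

Suppose that $\exists y\,\beta$ is true, with witness $k$. Extend the given point by the coordinates $(1/k,1/k^2)$. By Lemma \ref{numbers} and the inductive hypothesis, the extended point forces $\Num(a_y,a'_y)\land\beta^\circ$, and Lemma \ref{intro} applies.

Suppose that $\exists y\,\beta$ is false. By Lemma \ref{numbers}, a state with the given profile that satisfies $\Num(a_y,a_y')$ has $a_y$-profile $\{1/k\}$ for some $k$. By the inductive hypothesis it falsifies $\beta^\circ$. Now Lemma \ref{elim} applies, and the claim is proved.

Let $\beta(y)$ define $A$, and put $a=a_y$ and $\varphi_A=\beta^\circ$. The premise in the statement is satisfiable and says that the $a$-profile is $\{1/k\}$, so the equivalence follows from the claim.

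With a computable syntax, this equivalence is a many-one reduction of $A$ to validity, because the single formula $\varphi_A$ serves for all $k$. Since the arithmetical hierarchy is strict, validity is not arithmetical.
\end{proof}

Together with Theorem \ref{least}, this gives the following.

\begin{cor}
The logic $\Ex$ is decidable and has Craig interpolation, but neither $\Ex$ nor any recursively axiomatizable extension of it with a computable syntax has uniform interpolation.
\end{cor}

Thus the passage from one-step to uniform interpolation in \cite{SSP17} does not extend to infinitely many modalities, even for a functor that satisfies (G).

\begin{obs}
Extensions of $\Bas_\Cr$ with uniform interpolation exist. Close the one-step language of $\Ex$ under images, inverse images and Boolean operations, and apply Observation \ref{gluing} and Lemma \ref{transfer}.

Theorems \ref{least} and \ref{arith} remain true if all credal sets are required to be polytopes, since every construction in the proofs takes polytopes to polytopes. These are the sets of transitions of finite probabilistic automata with combined transitions \cite{SL95}.
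\end{obs}

\begin{obs}
Convexity is essential in Theorem \ref{arith}. Let $FX$ consist of the finite nonempty subsets of $\Delta X$, and let $\Lambda$ be generated by the conditions of meeting a cell. Gluing each pair of measures with the same image shows that (G) holds.

Each member of $\Lambda(X)$ is a finite union of sets
\[\{K\mid K\subseteq Q_1\cup\dots\cup Q_m\text{ and $K$ meets each }Q_i\},\]
with the $Q_i$ cells. The image of such a set is the set of the same form for the cells $fQ_i$, so (P) holds. Thus $L(\Lambda)$ has uniform interpolation, and it is decidable as in Theorem \ref{least}. It distinguishes families of measures that have the same upper expectations.
\end{obs}

\section{The remaining representations of uncertainty}

We now turn to the other three functors of \cite{GV24}. All of them satisfy (G), and the positive results are direct applications of Lemma \ref{transfer}. The step that needs a further argument is minimality for plausibility measures.

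\subsection{Probability measures}

\begin{thm}\label{prob}
The least extension of $\Bas_\Delta$ with Craig interpolation is $\Lin_\Delta$, and it has uniform interpolation. The logic $\Bas_\Delta$ does not have Craig interpolation.
\end{thm}

\begin{proof}
Identify $\mu$ with the credal set $\{\mu\}$. The construction in the proof of Theorem \ref{forced} takes singletons to singletons, so every extension with Craig interpolation contains $\Lin_\Delta$. Condition (G) holds by Observation \ref{gluing}, and (P) holds by Fourier--Motzkin elimination.

For the last assertion we show that no $\theta\in\Bas_\Delta$ expresses $\mu(a)\ge\mu(b)$. Take three states, with $a$ true only at the first and $b$ only at the second. Consider the constant transitions
\[(\varepsilon,2\varepsilon,1-3\varepsilon)\qquad\text{and}\qquad(2\varepsilon,\varepsilon,1-3\varepsilon).\]
Choose $0<\varepsilon<\frac13$ such that $3\varepsilon<\min(p,1-p)$ for every threshold $p\in(0,1)$ in $\theta$. Then each set of states compares in the same way with each threshold of $\theta$ under both measures. By induction, $\theta$ has the same interpretation in the two models, although $\mu(a)\ge\mu(b)$ holds in only one.
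\end{proof}

\subsection{Plausibility measures}

For a plausibility measure, $\Fair$ forces the measure to be additive on the partition. We therefore cannot apply it to the formulas we are interested in. We apply it instead to new variables that record which of these formulas the random set meets.

\begin{thm}\label{plaus}
The least extension of $\Bas_{\Delta_{Pl}}$ with Craig interpolation is $\Lin_{\Delta_{Pl}}$, and it has uniform interpolation. The logic $\Bas_{\Delta_{Pl}}$ does not have Craig interpolation.
\end{thm}

\begin{proof}
Let $L$ have Craig interpolation, and let $\varphi_1,\dots,\varphi_n\in L$ have their variables in a finite set $\sigma$. We must define the property $\pi$ given by $\sum_ic_i\,\alpha(x)(\class{\varphi_i})\rhd p_0$.

Take new variables $r_1,\dots,r_n$, with atoms $(\psi_z)_{z\in2^n}$. Apply an increasing rational affine map to the function $z\mapsto\sum_ic_iz_i$ and to $p_0$, obtaining a function $w$ with integer values in $[0,N]$ and a threshold $p$, where $N=2^k\geq2$. Form $\Fair$ and the formula $\chi$ of \eqref{chi} for the partition $(\psi_z)$, using variables outside $\sigma$. Put
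\[\gamma=\Fair\land\bigwedge_{i=1}^n\big(\Up{\le0}(\varphi_i\land\neg r_i)\land\Up{\ge1}(\varphi_i\lor\neg r_i)\big).\]
We show that $(\gamma,\chi)$ captures $\pi$.

Let $x$ satisfy $\gamma$, and let $S$ be the random set of $\alpha(x)$, restricted to its values of positive probability. For each $s$, the set $S$ meets at least one of the sets $\class{G_{s+j}}$, and by $\Fair$ the expected number that it meets is at most $1$. So it always meets exactly one.

In other words, if we label a state by $(z,j)$ when it satisfies $\psi_z\land q_j$, then $j-s(z)$ is constant on $S$ for every $s$. Taking $s=0$ shows that $j$ is constant on $S$, and then varying $s$ shows that $z$ is constant too. Let $\mu$ be the distribution of a uniformly chosen point of $S$. It agrees with $\alpha(x)$ on all Boolean combinations of the new variables. By Lemma \ref{coin}, $\chi$ holds at $x$ iff $\sum_ic_i\mu(r_i)\rhd p_0$.

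The other conjuncts of $\gamma$ say that $S$ misses $\class{\varphi_i}$ when $S\subseteq\class{\neg r_i}$, and that $S$ meets $\class{\varphi_i}$ when $S\subseteq\class{r_i}$. Hence $\mu(r_i)=\alpha(x)(\class{\varphi_i})$, and (a) follows.

For (b), given a model on $X$, take the states $X\times2^n\times\Z_N$. Let $(x,z,j)$ satisfy $\psi_z\land q_j$ and agree with $x$ on the remaining variables. Give it the random set
\[S\times\{z(S)\}\times\{J\}.\]
Here $S$ is the random set of $\alpha(x)$, the vector $z(S)$ records which of the sets $\class{\varphi_i}$ meet $S$, and $J$ is uniform and independent of $S$. The projection to $X$ is a $\sigma$-morphism, and $\gamma$ holds everywhere. By Lemma \ref{beth}, applied to two disjoint choices of the new variables, $L$ defines $\pi$. By induction, $L$ contains $\Lin_{\Delta_{Pl}}$.

Condition (P) holds by Fourier--Motzkin elimination, since $\Delta_{Pl}X$ is a rational polytope. For (G), let $S\subseteq X$ and $S'\subseteq Y$ be random sets such that $f[S]$ and $g[S']$ have the same distribution. By (G) for $\Delta$ they can be coupled so that $f[S]=g[S']$. Then $S\times_ZS'$ is a random set with projections $S$ and $S'$.

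Finally, probability measures are plausibility measures. So the two models in the proof of Theorem \ref{prob} show that $\Bas_{\Delta_{Pl}}$ does not contain $\Lin_{\Delta_{Pl}}$.
\end{proof}

\subsection{Possibility measures}

\begin{thm}\label{poss}
The logic $\Bas_{\Delta_{Ps}}$ has uniform interpolation.
\end{thm}

\begin{proof}
Identify a possibility measure with its values $\eta$ on singletons. Its image under a surjection is obtained by taking the maximum over each fibre. If $\eta$ and $\eta'$ have the same image, then $(x,y)\mapsto\min(\eta(x),\eta'(y))$ glues them. So (G) holds.

The one-step language is generated by the conditions $\eta(x)\rhd p$. Its members are therefore the finite unions of sets $\Delta_{Ps}X\cap\prod_xI_x$, where each $I_x\subseteq[0,1]$ is a nonempty interval with rational endpoints. The image of such a set under a surjection $f$ is $\Delta_{Ps}Z\cap\prod_zJ_z$, where
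\[J_z=\Big\{\max_{f(x)=z}u_x\ \Big|\ u_x\in I_x\Big\}.\]
This is again an interval with rational endpoints, so (P) holds.
\end{proof}

\subsection{Interpolation for the five functors}

Theorems \ref{norepair}, \ref{least}, \ref{arith}, \ref{prob}, \ref{plaus} and \ref{poss} combine as follows.

\begin{thm}
Over finite models and with rational thresholds, the extensions of the basic logics, in the sense of Definition \ref{extension}, satisfy:
\begin{enumerate}
\item For $\Delta_{Ps}$, the basic logic has uniform interpolation.
\item For $\Delta$ and $\Delta_{Pl}$, the basic logic lacks Craig interpolation. Its least extension with Craig interpolation is the logic of linear inequalities, which has uniform interpolation.
\item For $\Cr$, the least extension with Craig interpolation is the decidable logic of upper expectations. Every extension with uniform interpolation and a computable syntax has a non-arithmetical set of validities.
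\item For $\Delta^*$, no extension has Craig interpolation.
\end{enumerate}
\end{thm}

\begin{thebibliography}{ABM03}

\bibitem[AA63]{AA63} F.~J. Anscombe and R.~J. Aumann. A definition of subjective probability. \emph{Ann. Math. Statist.} 34, 1963.

\bibitem[ABM03]{ABM03} C.~Areces, P.~Blackburn and M.~Marx. Repairing the interpolation theorem in quantified modal logic. \emph{Ann. Pure Appl. Logic} 124, 2003.

\bibitem[tC05]{tC05} B.~ten Cate. Interpolation for extended modal languages. \emph{J. Symbolic Logic} 70, 2005.

\bibitem[tCC24]{tCC24} B.~ten Cate and J.~Comer. Craig interpolation for decidable first-order fragments. In \emph{FoSSaCS}, 2024. Extended version: arXiv:2310.08689.

\bibitem[Dav06]{Dav06} E.~Davis. The expressivity of quantifying over regions. \emph{J. Logic Comput.} 16, 2006.

\bibitem[FHM90]{FHM90} R.~Fagin, J.~Y. Halpern and N.~Megiddo. A logic for reasoning about probabilities. \emph{Inform. and Comput.} 87, 1990.

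\bibitem[Fre05]{Fre05} T.~French. Bisimulation quantified logics: undecidability. In \emph{FSTTCS}, 2005.

\bibitem[GV24]{GV24} A.~Gallardo and I.~Viglizzo. Coalgebraic modal logic for dynamic systems with uncertainty. arXiv preprint, March 2024.

\bibitem[GSW26]{GSW26} S.~Gebhart, L.~Schr\"oder and P.~Wild. Non-expansive fuzzy modal logic has uniform interpolation. arXiv:2610.32335, 2026.

\bibitem[Ghi95]{Ghi95} S.~Ghilardi. An algebraic theory of normal forms. \emph{Ann. Pure Appl. Logic} 71, 1995.

\bibitem[GZ95]{GZ95} S.~Ghilardi and M.~Zawadowski. Undefinability of propositional quantifiers in the modal system S4. \emph{Studia Logica} 55, 1995.

\bibitem[Grz51]{Grz51} A.~Grzegorczyk. Undecidability of some topological theories. \emph{Fund. Math.} 38, 1951.

\bibitem[HP02]{HP02} J.~Y. Halpern and R.~Pucella. A logic for reasoning about upper probabilities. \emph{J. Artificial Intelligence Res.} 17, 2002.

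\bibitem[HP07]{HP07} J.~Y. Halpern and R.~Pucella. Characterizing and reasoning about probabilistic and non-probabilistic expectation. \emph{J. ACM} 54, 2007.

\bibitem[MSV15]{MSV15} J.~Marti, F.~Seifan and Y.~Venema. Uniform interpolation for coalgebraic fixpoint logic. In \emph{CALCO}, 2015.

\bibitem[SL95]{SL95} R.~Segala and N.~Lynch. Probabilistic simulations for probabilistic processes. \emph{Nordic J. Comput.} 2, 1995.

\bibitem[SSP17]{SSP17} F.~Seifan, L.~Schr\"oder and D.~Pattinson. Uniform interpolation in coalgebraic modal logic. In \emph{CALCO}, 2017.

\bibitem[Sha76]{Sha76} G.~Shafer. \emph{A Mathematical Theory of Evidence}. Princeton University Press, 1976.

\bibitem[Smi61]{Smi61} C.~A.~B. Smith. Consistency in statistical inference and decision. \emph{J. Roy. Statist. Soc. Ser. B} 23, 1961.

\bibitem[Vis96]{Vis96} A.~Visser. Uniform interpolation and layered bisimulation. In \emph{G\"odel '96}, Lecture Notes in Logic 6, 1996.

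\bibitem[Wal91]{Wal91} P.~Walley. \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.

\end{thebibliography}

\end{document}
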